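\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Va}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{When Is Algorithmic Collusion Inevitable under Thompson Sampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms repeatedly choose a high or a low price, each running Gaussian Thompson sampling on its own noisy profits. We determine their long-run behavior in every such market in which the goods are substitutes and there is no pure Nash equilibrium. With probability one, whatever the prior means, the empirical distribution of prices approaches an explicit closed curve: an Edgeworth cycle of undercutting, price war, relenting and restoration. The curve avoids the unique equilibrium and passes through full collusion. Infinitely often, both firms charge the high price in every round between a time $n$ and a fixed power of $n$. The absence of a pure equilibrium is also necessary for collusion to be certain. The proof identifies a one-way barrier in the posterior dynamics and shows that the mixed equilibrium, although neutrally stable to first order, is almost surely not the limit of play.
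\end{abstract}

\section{Introduction}

Firms increasingly delegate pricing to learning algorithms, and rival algorithms may reach supracompetitive prices with no agreement between their owners. Such \emph{algorithmic collusion} has been documented for Q-learning \citep{calvano} and for upper confidence bound algorithms \citep{hansen}. For bandit algorithms the known mechanism is synchronized experimentation \citep{hansen,douglas}. This suggests that independent randomization should protect competition.

Thompson sampling is the natural test of that idea. \citet{xiong} prove that two independent Thompson samplers converge to equilibrium if the game has a unique pure equilibrium and a player's own action affects its payoff more than the rival's action does. Outside this class they report simulations. In a Prisoner's Dilemma a minority of runs collude. In a game with no pure equilibrium, the posterior means settle and the choice probabilities oscillate around the mixed equilibrium. These findings allow a reassuring reading, in which collusion is an accident of early noise and Thompson sampling otherwise finds an equilibrium, at least on average. We therefore ask:
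\begin{quote}\centering
\emph{Are there markets in which Thompson sampling is certain to collude?}
\end{quote}

\subsection{A Motivating Example}\label{sec:example}

Two firms with zero cost charge $H=2$ or $L=1$. Each has two loyal customers. Five shoppers buy from the cheaper firm; at equal prices one goes to Firm 1 and four go to Firm 2. This is a two-price version of the model of \citet{varian}. With rows for Firm 1 and prices ordered $(H,L)$, the expected profits are
\[
A=\begin{pmatrix}6&4\\7&3\end{pmatrix},\qquad B=\begin{pmatrix}12&7\\4&6\end{pmatrix}.
\]
In the unique Nash equilibrium the firms charge $H$ with probabilities $2/7$ and $1/2$, and earn $(5,44/7)$. The monopoly outcome $(H,H)$, with profits $(6,12)$, occurs in one round out of seven. Any two no-regret learners reproduce these figures in the long run.

Two Thompson samplers almost surely do not. Our theorem shows that there are infinitely many $n$ for which they play $(H,H)$ in \emph{every} round from $n+1$ to $n^8$. Each spell ends when Firm 1 undercuts. A price war follows, Firm 1 gives up, and Firm 2 eventually joins it at the high price again.

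\subsection{Our Contributions}

\paragraph{Collusion with Probability One.}
For every two-price duopoly with substitutes and no pure equilibrium, we identify the almost sure limit set of the empirical distribution of play (Theorem~\ref{thm:main}). It is one explicit cycle through full collusion. These games form an open set, and the result needs no symmetry, common randomness, small noise or favorable initialization. Apart from ties, they are exactly the two-price duopolies in which collusion is certain (Corollary~\ref{cor:iff}).

\paragraph{A Global Analysis without Contraction.}
The assumption of \citet{xiong} keeps the posterior means apart, where the dynamics contract. Here the means meet again and again. We show that a sampler earning less than its equilibrium profit faces a barrier that it can cross in only one direction, whatever its rival does. We then show that noise pushes play from the mixed equilibrium across this barrier. A separate supermartingale handles the long periods in which a price has been tried only about $\log n$ times.

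\subsection{Literature Review}

The closest work is \citet{xiong}, whose model we use. \citet{douglas} prove that identical deterministic bandit learners always collude in a noiseless Prisoner's Dilemma, while constant-rate $\epsilon$-greedy learners never do. \citet{bichler} and \citet{nisan} rule out collusion in Bertrand markets for mean-based and domination-avoiding learners. To our knowledge, no earlier result establishes collusion with probability one for independent Thompson samplers, or identifies their limit set in a game with no pure equilibrium. \citet{odonoghue} and \citet{abe} study samplers that observe both actions and sample a whole payoff matrix. \citet{dai} find persistent cycling for a single misspecified sampler.

Price cycles go back to \citet{edgeworth}. \citet{maskin} derive them for forward-looking firms that observe each other, and \citet{hopkins} and \citet{cason} relate price dispersion to unstable learning. Cycling time averages are familiar from the $3\times3$ example of \citet{shapley}, but in the games studied here fictitious play converges \citep{miyasawa}.

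Several of our tools have precedents. The barrier is a form of the hot stove effect of \citet{denrell}, in which learners abandon variable alternatives after bad outcomes. Energies that are conserved to first order and grow at second order appear in \citet{mertikopoulos} and \citet{bailey}. We use perturbed test functions as in \citet{kushner}, and we exclude a limit through a uniform escape probability as in \citet{pemantle}. Pemantle's theorem itself requires linear instability, which is absent here.

\section{A Pricing Duopoly with Thompson Sampling}

\subsection{Problem Formulation}

In each round Firms 1 and 2 choose prices $i,j\in\{H,L\}$. They observe only their own profits, which are $A_{ij}$ and $B_{ij}$ plus independent $\mathcal N(0,1)$ noise. The \emph{count} of a price is one plus the number of times the firm has charged it. Its \emph{mean} is the prior mean plus the profits it has earned, divided by the count. Prior means are arbitrary real numbers. Each firm draws an independent $\mathcal N(\text{mean},1/\text{count})$ sample for each price and charges the price with the larger sample. This is Algorithm 1 of \citet{xiong}.

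Let $n_{ij}$ be the number of rounds so far with prices $(i,j)$. The empirical distribution after $n$ rounds is $\mu_n=(n_{HH},n_{LH},n_{LL},n_{HL})/n$. We write $\delta_{ij}$ for the point mass at $(i,j)$.

\subsection{Game Dynamics}

Call $L$ the \emph{exposed} price of Firm 1 and $H$ the exposed price of Firm 2. The other price of each firm is \emph{sheltered}. For Firm $i$, let $(N_i,x_i)$ be the count and mean of the exposed price and $(M_i,y_i)$ those of the sheltered price. The exposed price is charged in the next round with probability
\[
p_i=\Phi(z_i),\qquad z_i=\frac{x_i-y_i}{\sigma_i},\qquad \sigma_i^2=\frac1{N_i}+\frac1{M_i},
\]
where $\Phi$ is the standard normal distribution function. We write $\Delta$ for the change in one round and $\E_t$ for expectation given the first $t$ rounds. We drop the firm's index when it is clear.

\subsection{Assumptions and the Limit Cycle}

\begin{assumption}\label{asp}
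The game satisfies two conditions.
\begin{enumerate}
\item (Substitutes) Each firm gains when its rival prices high: $A_{iH}>A_{iL}$ and $B_{Hj}>B_{Lj}$ for all $i,j$.
\item (No pure equilibrium) No price pair is a Nash equilibrium.
\end{enumerate}
\end{assumption}

By the second condition, one firm strictly prefers to match the rival's price and the other strictly prefers not to. Let Firm 2 be the one that matches. Then
\[
A_{LH}>A_{HH}>A_{HL}>A_{LL},\qquad B_{HH}>B_{HL}>B_{LL}>B_{LH}.
\]
There is a unique Nash equilibrium $\mu^*$, with exposed-price probabilities $p_1^*,p_2^*\in(0,1)$. It is also the unique coarse correlated equilibrium, because the four incentive constraints form a cyclic chain that forces equality in each. The equilibrium profits lie in $(A_{HL},A_{HH})$ and $(B_{LL},B_{HL})$. Both firms therefore strictly prefer $(H,H)$, which we call the \emph{collusive outcome}.

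Put
\[
\alpha=\frac{B_{HH}-B_{LL}}{B_{LL}-B_{LH}},\qquad \kappa=\Big(\frac{A_{HH}-A_{LL}}{A_{HL}-A_{LL}}\Big)^2>1 .
\]
Let $\mathcal C$ be the closed curve formed by the four arcs in Table~\ref{tab:cycle}. It does not contain $\mu^*$. Indeed, only arc 3 meets the interior of the simplex, and $\mu^*(LH)/\mu^*(HH)=(B_{HH}-B_{HL})/(B_{LL}-B_{LH})<\alpha$.

\begin{table}[h]\centering
\caption{The cycle $\mathcal C$. Each vector is rescaled to sum to one.}\label{tab:cycle}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}\toprule
Arc & $(HH,\,LH,\,LL,\,HL)$ & Range\\\midrule
1. Undercutting & $(1,\,u,\,0,\,0)$ & $0\le u\le\alpha$\\
2. Price war & $(1,\,\alpha,\,u,\,0)$ & $0\le u\le\alpha\frac{A_{LH}-A_{HH}}{A_{HH}-A_{LL}}$\\
3. Relenting & $\big(1,\,\alpha,\,\alpha\frac{A_{LH}-m}{m-A_{LL}},\,\frac{A_{HH}-m}{m-A_{HL}}\big)$ & $A_{HH}\ge m>A_{HL}$\\
4. Restoration & $(u,\,0,\,0,\,1-u)$ & $0\le u\le1$\\\bottomrule
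\end{tabular}
\end{table}

Subtracting a constant from a firm's payoffs and prior means does not change its play. \emph{From now on both equilibrium profits are zero.} The expected profits of the exposed and sheltered prices in the next round are then $a_is_i$ and $b_is_i$, where
\begin{align*}
s_1&=p_2-p_2^*, & a_1&=A_{LH}-A_{LL}, & b_1&=A_{HH}-A_{HL},\\
s_2&=p_1^*-p_1, & a_2&=B_{HH}-B_{LH}, & b_2&=B_{HL}-B_{LL}.
\end{align*}
Here $\theta_i=b_i/a_i\in(0,1)$, so the exposed price is the one more sensitive to the rival. The key statistic is
\[
r=\frac{a\,p/N}{b\,(1-p)/M}.
\]
To first order, the expected change of $x-y$ is $\frac{1-p}{M}[(r-1)bs+y-\theta rx]$. At $r=1$ the rival drops out of this expression. If also $x\approx y<0$, the expression is negative. Thus $r=1$ acts as a one-way barrier.

\section{Main Results}

\subsection{Preliminary Results}

Assumption~\ref{asp} is in force in the four lemmas below, which are proved in the Appendix. Throughout, $c,C,K$ are positive constants that may change from line to line. The first lemma sharpens the infinite exploration lemma of \citet{xiong}.

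\begin{lemma}[Sampling Facts]\label{lem:facts}
For each $\epsilon>0$ the following hold almost surely for all large $n$.
\begin{enumerate}
\item[(a)] Every count is at least $c\log n$. Every mean is within $o(1)$ of the average matrix entry earned by its price, and within $O(n^{-1/2}\log n)$ of it if the count is of order $n$.
\item[(b)] A price whose mean trails the firm's other mean by more than $\sigma\sqrt{(2+\epsilon)\log n}$ is not charged in round $n+1$.
\item[(c)] If $N_1>K\log n$ then $x_1\ge A_{HL}-\epsilon$, and if $N_2>K\log n$ then $x_2\ge B_{LL}-\epsilon$, where $K=K(\epsilon)$.
\item[(d)] $N_1\le CN_2$ and $M_1\ge cn$.
\end{enumerate}
Moreover, \emph{(e)} $\sum_{t<n}p_i(t)/N_i(t)-\log N_i(n)$ converges almost surely.
\end{lemma}

Let $\ell_n=\exp((\log n)^{1/3})$. Time $n$ is \emph{dense} for a firm if both its counts are at least $\ell_n$. It is \emph{sparse} if $N_1,N_2\le\ell_n^2$.

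\begin{lemma}[One-Way Barrier]\label{lem:trap}
There is $\delta>0$ such that, for either firm and each $\beta>0$, the following hold almost surely.
\begin{enumerate}
\item[(i)] Let $\epsilon_n$ be a fixed constant in $(0,1]$, or let $\epsilon_n=(\log n)^{-\beta}$. If $n$ is large, $x(n)\le-\epsilon_n$ and $r(n)\le1+\delta\epsilon_n$, then
\[
x(t)+\delta\epsilon_n\log\frac{N(t)}{N(n)}\le x(n)+o(\epsilon_n),
\]
uniformly from $t=n$ up to and including the first time that is not dense.
\item[(ii)] If all large times $n$ are dense and have $M\ge\sqrt n$, then $y(n)\ge-(\log n)^{-\beta}$ for all large $n$.
\end{enumerate}
\end{lemma}

Since means are bounded, part (i) says that a firm behind the barrier nearly stops using its exposed price. The next lemma describes what happens once both firms have stopped.

\begin{lemma}[Restoration]\label{lem:restore}
Fix $\kappa'\in(1,\kappa)$. Almost surely, every sufficiently large sparse time $n$ is followed by a time $\tau>n$ such that $N_1(t)=t^{o(1)}$ uniformly on $[n,\tau]$, and both firms charge $H$ in every round of $(\tau,\tau^{\kappa'}]$.
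\end{lemma}

\begin{lemma}[Escape from Equilibrium]\label{lem:escape}
$\PR(\mu_n\to\mu^*)=0$.
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asp} holds. For any prior means, with probability one:
\begin{enumerate}
\item[(i)] the set of limit points of $(\mu_n)$ is exactly $\mathcal C$;
\item[(ii)] for every $\kappa'\in(1,\kappa)$ there are infinitely many $n$ such that both firms charge $H$ in every round of $(n,n^{\kappa'}]$.
\end{enumerate}
\end{theorem}

In particular $\limsup_n\mu_n(HH)=1$. Infinitely often, the profits of both firms, averaged over their entire history, are arbitrarily close to the collusive profits. The empirical distribution eventually stays a fixed distance from the equilibrium. In Section~\ref{sec:example}, $\alpha=3$ and $\kappa=9$.

The collusion is recurrent and not permanent, since $\liminf_n\mu_n(HH)=0$ as well. After Firm 1 undercuts, its average profit is driven below its equilibrium profit before the high prices return. An observer would see deviation, punishment and reconciliation, although neither algorithm knows that it has a rival.

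\begin{corollary}\label{cor:iff}
Consider a two-price duopoly with substitutes in which no firm is indifferent between its prices against a fixed rival price, and $(H,H)$ is not an equilibrium. For any prior means, $\limsup_n\mu_n(HH)=1$ holds with probability one if and only if the game has no pure equilibrium.
\end{corollary}

\section{Proof Sketch of Theorem~\ref{thm:main}}

The complete proof is in Appendix~\ref{app:main}.

\paragraph{Step 1: Reducing to Two Possibilities.}
If sparse times recur, Lemma~\ref{lem:restore} produces collusion. Otherwise, a path that avoids collusion must use all four prices with positive frequency. Neither firm can then be behind its barrier, so neither sheltered mean is asymptotically negative. But when its means are tied, Firm 1 beats its equilibrium profit only if the two prices are positively correlated, and Firm 2 only if they are negatively correlated. Hence $\mu_n\to\mu^*$.

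\paragraph{Step 2: Excluding the Equilibrium.}
Near $\mu^*$ the pair $(z_1,z_2)$ rotates on a time scale of $\sqrt n$ rounds and conserves an energy to first order. The energy is infinite on the barriers. Noise increases it, at a rate that grows like the inverse square of the distance to a barrier. With probability bounded below, a firm comes within $n^{-1/4}$ of its barrier, and noise then carries it across.

\paragraph{Step 3: Following the Cycle.}
Starting from collusion, both firms behave greedily, which gives arcs 1 and 2. The price war leaves Firm 2 behind its barrier. It stays at $L$ while Firm 1's two means fall together along arc 3. This leads to a sparse time, and Lemma~\ref{lem:restore} closes the cycle.

\section{Conclusion}

Independent randomization does not protect a market from algorithmic collusion. In every two-price duopoly with substitutes and no pure equilibrium, Thompson samplers return to full collusion infinitely often with probability one. The result is asymptotic. We give no bound on the time needed to reach the cycle, and each lap is superpolynomially longer than the one before, so a simulation would show very few laps. We do not treat larger price grids, or games of matching pennies type such as the one simulated by \citet{xiong}.

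\appendix

\section{Conventions and Two Estimates}

\paragraph{Truncation.}
Fix a large $n_0$. In each round $n\ge n_0$, replace by zero any noise term of absolute value above $\log n$. Almost surely the original process equals the truncated one for some $n_0$, so it suffices to prove the almost sure statements for the truncated process. Its noise $\xi$ is symmetric, has variance in $[1/2,1]$, and satisfies $\E e^{\lambda\xi}\le e^{\lambda^2/2}$.

\paragraph{Localization.}
After proving Lemma~\ref{lem:facts}, we use its parts (a) and (d) inside martingale arguments; in particular we treat the means as bounded. Formally, each $o(1)$ is replaced by a small fixed tolerance, and the process is stopped when one of these inequalities fails. Almost surely no such stop occurs after a large enough starting time.

\paragraph{Escape principle.}
By L\'evy's zero--one law, the conditional probability of an event tends to one almost surely on that event. So if the conditional probability is at most $1-c$ at all large times of some kind, then on the event there are almost surely only finitely many such times.

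\medskip
The first estimate concerns a correction to $y$ that removes the rival's first-order influence.

\begin{lemma}[Adjusted Mean]\label{lem:adj}
Take a firm's two prices in either order. Let the first have count $N$, mean $x$, probability $p=\Phi(z)$ and expected profit $u$, and let the second have $M$, $y$, $1-p$ and $u'$. For $k$ in a compact subset of $(0,\infty)$, put $\rho(v)=\frac{kM}{N}\frac{\Phi(v)}{1-\Phi(v)}$ and $\rho=\rho(z)$. When $\rho>1$, define
\[
R=\frac{\rho}{\rho-1},\qquad \nu=\frac{1-p}{M},\qquad \Gamma=\int_z^\infty\frac{dv}{\rho(v)-1},\qquad Y=y+\sigma\Gamma .
\]
Then $0\le\Gamma\le C\log R$. Suppose $t$ is large, the means are bounded and $\sigma R\le(\log t)^{-3}$. If $z>\log t$, then $1-p$ and the values of $\Gamma$ at times $t$ and $t+1$ are below $t^{-5}$. Otherwise $|z|\le\log t$ and
\begin{equation}\label{eq:adj}
\E_t\Delta Y=\nu R\Big[(u'-y)-\frac{u-x}{k}+O\big(\sigma(1+|z|)\big)\Big]+I,\qquad 0\le I\le C\sigma(1+|z|)\nu R^2,
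\end{equation}
with $I\ge c\sigma\nu R^2$ if $N\asymp M$. In this case also $\E_t|\Delta Y|\le C\nu R$, $\E_t(\Delta Y)^2\le C\sigma^2\nu R^2$ and $|\Delta Y|\le C\sigma^2R\log t$.
\end{lemma}

\begin{proof}
Let $\psi(v)=(\log\rho)'(v)$. Mills' ratio gives $\psi(v)\asymp1+|v|$. Substituting $\rho$ for $v$ gives $\Gamma\le C\log R\le CR/\rho$. Since $|\Delta z|\le C\sigma\log t=o(1)$, the case $z>\log t$ follows from the Gaussian tail bound. The same bound shows that $\rho>1$ excludes $z<-\log t$.

For $|z|\le\log t$, one round changes $\log\rho$ by $O(\sigma\log^2t)=o(1/R)$. Hence $\rho$, $R$ and $\psi$ change by factors $1+o(1)$. First update the means with the counts fixed. Since $\Gamma_z=-R/\rho=1-R$ and $\Gamma_{zz}=\psi R^2/\rho$, the change in $Y$ is
\[
R\,\Delta y-\frac R\rho\,\Delta x+(1+o(1))\frac{\psi R^2}{2\rho\sigma}(\Delta x-\Delta y)^2 .
\]
We have $\E_t\Delta x=p(u-x)/(N+1)$, $\E_t\Delta y=(1-p)(u'-y)/(M+1)$ and $p/N=\rho\nu/k$. The linear terms therefore give the main term of \eqref{eq:adj}. The quadratic term gives $I$, because $\E_t(\Delta x-\Delta y)^2\asymp p/N^2+(1-p)/M^2\le C\sigma^2\rho\nu$, with a matching lower bound if $N\asymp M$.

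Now update the counts. The derivatives of $Y$ in $\log\sigma$ and $\log(M/N)$ are $O(\sigma(1+|z|)R/\rho)$. These variables change by $O(1/\text{count of the price charged})$, which has expectation $O(\rho\nu)$. This gives the error term. The moment bounds follow from the same expansion.
\end{proof}

Put $q_t=\exp(-(\log t)^{1/4})$. At dense times, $\sigma$ times any power of $\log t$ is $o(q_t)$. Also $q_t$ is smaller than every negative power of $\log t$ for large $t$.

\begin{lemma}[Negative Drift]\label{lem:drift}
For $t\ge n$, let $X_t$ be determined by the first $t+1$ rounds, with $|X_t|\le q_t$ and $\E_tX_t^2\le-q_t\E_tX_t$. With probability at least $1-n^{-3}$, all partial sums $X_n+\dots+X_{n'}$ are at most $3q_n\log n$.
\end{lemma}

\begin{proof}
Since $e^v\le1+v+v^2$ for $|v|\le1$, the process $\exp(\sum X_t/q_n)$ is a supermartingale. Apply the maximal inequality.
\end{proof}

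\section{Proof of Lemma~\ref{lem:facts}}

(a) For each price, the sum of its noise terms, each divided by the current count, is a martingale bounded in $L^2$. By Kronecker's lemma its average noise tends to zero if its count diverges. In any case the means are bounded along each path. Its noise sum is $O(\sqrt{n\log n})$ by the sub-Gaussian tail bound and Borel--Cantelli.

While the means are bounded by $K$, a price with count $N$ has probability at least $e^{-CN}$, where $C=C(K)\ge1$. If its count at time $n$ is below $(\log n)/(2C)$, then it had probability at least $n^{-1/2}$ in each round of $[n/2,n]$ but was charged fewer than $\log n$ times. This has probability at most $e^{-c\sqrt n}$. So all counts diverge. The means are then eventually bounded by a constant depending only on the game, and the same argument gives a deterministic $c$.

(b) The probability of such a play is at most $n^{-1-\epsilon/2}$, which is summable.

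(c) Consider Firm 1. By (a), one observation changes $x_1$ by $o(1)$. So it suffices to show that $L$ is not charged at a large time $n$ with $N_1\ge\frac K2\log n$ and $x_1<A_{HL}-\epsilon/2$. The average matrix entry earned by $L$ moves by $O(1/N_1)$ per round, and $y_1\ge A_{HL}-o(1)$. Hence $H$ had the larger mean in each of the preceding $c\epsilon N_1$ rounds. For large $K$, Hoeffding's inequality and Borel--Cantelli show that $H$ was charged in at least a quarter of them. Both counts are then at least $c\epsilon K\log n$, and (b) applies. Firm 2 is treated in the same way.

(d) Take $\epsilon$ small. By (a) and (c), $N_1>K\log n$ implies $n_{LH}\ge cN_1$, and $N_2>K\log n$ implies $n_{HH}\ge cN_2$. All counts exceed $c\log n$, so $N_1\le CN_2$ and $N_2\le CM_1$. Finally, $N_1+M_1=n+2$.

(e) The martingale $\sum_t(\mathbf 1\{\text{exposed price in round }t+1\}-p(t))/N(t)$ is bounded in $L^2$, and its indicator terms form a harmonic sum. \qed

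\section{Proof of Lemma~\ref{lem:trap}}

\paragraph{Part (i).}
Write $\epsilon=\epsilon_n$. Let $T$ be the first time $t\ge n$ that is not dense, or has $r>1+3\delta\epsilon$, or has $x>-\epsilon/2$.

Suppose $t<T$ and $r\ge1+\delta\epsilon$. Then $|z|\le C\sqrt{\log t}$, so $y=x+o(\epsilon)$. With $\psi=\psi(z)$ and $\nu=(1-p)/M$, Taylor's formula gives
\[
\E_t\Delta\log r=\frac{\psi\nu}{\sigma}\big[(r-1)(bs-\theta x)+(1-\theta)x+o(\epsilon)\big]\le-\frac{c\epsilon\nu}{\sigma}
\]
if $\delta$ is small. Also $\E_t(\Delta\log r)^2\le C\nu\log t$ and $|\Delta\log r|\le C\sigma\log^2t$. So Lemma~\ref{lem:drift} applies to these increments, with $X_t=0$ at other times. Apply it from every starting time $n'\ge n$. The total failure probability is $O(n^{-2})$, which is summable. From $r\le1+\delta\epsilon$, a single step can only reach $1+\delta\epsilon+o(\epsilon)$. From there $\log r$ gains at most $o(\epsilon)$ before $r$ falls below $1+\delta\epsilon$ again. Hence $r\le1+2\delta\epsilon$ up to and including time $T$.

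Next apply Lemma~\ref{lem:adj} with the sheltered price first and $k=\theta(1+4\delta\epsilon)$. Then $\rho=(1+4\delta\epsilon)/r$, $R\le C/(\delta\epsilon)$, $\nu=p/N$ and $Y=x+\sigma\Gamma$. For $t<T$ with $|z|\le\log t$,
\[
\E_t\Delta Y=\nu R\Big[(as-x)-\frac{bs-y}{k}+o(\epsilon)\Big]\le\nu R\Big[4a\delta\epsilon+\Big(\frac1k-1\Big)x+o(\epsilon)\Big]\le-c\epsilon\nu R,
\]
where $c$ does not depend on the small constant $\delta$. Since $\E_t\Delta\log N\le\nu$, Lemma~\ref{lem:drift} applies to $\Delta Y+\delta\epsilon\,\Delta\log N$ at these times. At the remaining times $z<-\log t$. The exposed price is then not charged, by Lemma~\ref{lem:facts}(b), and $Y$ changes by $O(t^{-5})$. Since $Y\ge x$ and $Y(n)=x(n)+o(\epsilon)$, the claimed inequality holds for $t\le T$. In particular $x\le-\epsilon/2$ throughout, so $T$ is the first time that is not dense.

\paragraph{Part (ii).}
Let $\epsilon_t=(\log t)^{-\beta}$. Since $N\to\infty$ and $x$ is bounded, the hypothesis of (i) must fail at all large times. If $y\le-2\epsilon_t$ and $r\le1+\delta\epsilon_t$, then $x\le y+o(\epsilon_t)\le-\epsilon_t$. So at large times, $y\le-2\epsilon_t$ implies $r>1+\delta\epsilon_t$.

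At such times apply Lemma~\ref{lem:adj} with the exposed price first and $k=1/\theta$, so that $\rho=r$ and $Y=y+o(\epsilon_t)$. The rival's term cancels. When $z\le\log t$,
\[
\E_t\Delta Y\ge\nu R\,[\theta x-y-o(\epsilon_t)]\ge c\nu R|y| .
\]
Put $Z=-Y(\log M)^\beta$, which is positive. The growth of $(\log M)^\beta$ adds at most $C\nu|y|(\log M)^{\beta-1}$ to its drift. As $\log M\asymp\log t$, we get $\E_t\Delta Z\le-c\nu R$. So Lemma~\ref{lem:drift} applies to $\Delta Z+c'\Delta\log M$ for a small $c'>0$. When $z>\log t$, the sheltered price is not charged and $Z$ changes by $O(t^{-4})$.

Thus $Z+c'\log M$ increases by at most $o(1)$ along any late stretch of times with $y\le-2\epsilon_t$. Since $M\to\infty$, every such stretch ends. Each later stretch begins with $Z\le3$, so $y\ge-C\epsilon_t$ throughout it. As $\beta$ is arbitrary, (ii) follows. \qed

\section{Proof of Lemma~\ref{lem:restore}}

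Unindexed variables belong to Firm 1. Put
\[
D=(y-x)^+,\qquad \Theta=\frac{ND^2}2,\qquad w=\frac{t\,e^{-\Theta}}{N\sqrt{\log t}} .
\]
Suppose $N\le t^{1/10}$. Then $(z^-)^2/2=\Theta+o(1)$, and Mills' ratio together with $N\ge c\log t$ gives
\begin{align}
w\le1\ &\Longrightarrow\ p\le\frac{wN}{t}\quad\text{and}\quad pD\ge\frac{c\,e^{-\Theta}}{\sqrt N}\ge\frac{c\,w\log t}{t},\label{eq:w1}\\
w>(\log t)^{-1/2}\ &\Longrightarrow\ p\ge\frac{cN}{t\sqrt{\log t}} .\label{eq:w2}
\end{align}

\paragraph{Step 1: A supermartingale estimate.}
We claim that there is $\gamma\in(1,2)$ such that, when $N\le t^{1/10}$, $y<0$ and $w$ is below a small constant,
\begin{equation}\label{eq:wdrift}
\E_t\Delta(w^\gamma)\le w^\gamma\Big(\frac Ct-cpD\Big)\le\frac{w^\gamma(C-cw\log t)}{t}\le\frac{C}{t(\log t)^\gamma}.
\end{equation}
By \eqref{eq:w1}, only the first inequality needs proof. The factor $t/(N\sqrt{\log t})$ is multiplied by at most $1+1/t$ in a round, so we estimate $\E_te^{-\gamma\Delta\Theta}-1$.

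Suppose Firm 1 charges $L$. The quantity $\Theta$ is a convex function of the pair $(N(y-x),N)$, which changes by $(y-\text{profit},1)$. Hence $\Delta\Theta\ge D(y-\text{profit})-D^2/2$. If the rival charges $j$, the expectation of $e^{-\gamma\Delta\Theta}$ over the noise is at most
\begin{equation}\label{eq:factor}
\exp\big(-\gamma D\,[\,x-A_{Lj}-(\gamma-1)D/2\,]\big).
\end{equation}
This is always at most $1+CD$. If Firm 1 charges $H$, then $\Delta\Theta\ge ND\,\Delta y$, and the expectation is at most $1-\gamma ND(bs-y)/(M+1)+o(1/t)$.

Choose $c_1>0$ so that $n_{LH}<c_1N_2$ implies $x_2\ge B_{HL}+c$. There are two cases.

\emph{Case $n_{LH}<c_1N_2$.} Then $z_2\ge c\sqrt{\log t}$, so $p_2=1-o(1)$ and $bs-y\ge c$. Price $H$ contributes at most $-cND/t+o(1/t)$, and price $L$ at most $CpD$. Since $p\le wN/t$ with $w$ small, the claim follows.

\emph{Case $n_{LH}\ge c_1N_2$.} By Lemma~\ref{lem:facts}(d), $n_{LH}\ge cN$, so $x\ge A_{LL}+c$. For $\gamma$ close to $1$, the factor \eqref{eq:factor} with $j=L$ is at most $1-cD$. Price $L$ thus contributes at most $pD(-c+Cp_2)$. Also $n_{HH}\le N_2\le N/c_1$, so $y\le A_{HL}+t^{-2/5}$, whereas $bs=A_{HL}+bp_2$. Price $H$ thus contributes at most $-cNDp_2/t+o(1/t)$, which absorbs $CpDp_2$. This proves \eqref{eq:wdrift}.

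\paragraph{Step 2: Firm 1 waits for its rival.}
Call $t_0$ a \emph{start} if $N\le\ell_{t_0}^3$, $w\le(\log t_0)^{-1/2}$ and $y<0$ at that time. Let $\tau$ be the next time with $y\ge0$, and put $\bar w=(\log t_0)^{-(\gamma-1)/4}$. The start \emph{succeeds} if
\begin{equation}\label{eq:success}
w(t)\le\bar w\quad\text{and}\quad N(t)\le\ell_{t_0}^3(\log t_0)\,t^{2\bar w}\qquad\text{for }t_0\le t\le\tau .
\end{equation}
Until \eqref{eq:success} fails, \eqref{eq:wdrift} holds, and $N(t)t^{-2\bar w}$ is a supermartingale by \eqref{eq:w1}. By the maximal inequality, the conditional probability of failure is at most
\[
\bar w^{-\gamma}\big[(\log t_0)^{-\gamma/2}+C(\log t_0)^{1-\gamma}\big]+(\log t_0)^{-1}\le C(\log t_0)^{-c}.
\]
Consider the first start, if any, in each block $[\exp(1.1^k),\exp(1.1^{k+1}))$. By Borel--Cantelli, all but finitely many of these succeed.

Let $n$ be a large sparse time. Then $y=A_{HL}+o(1)<0$ and $N(t)\le\ell_t^3$ on $[\sqrt n,n]$, and this interval contains a block. If the block had no start, \eqref{eq:w2} would give $\sum p/N\ge c\sqrt{\log n}$ over it. This contradicts Lemma~\ref{lem:facts}(e), because $\log N(n)\le2(\log n)^{1/3}$. So there is a successful start with $\sqrt n\le t_0\le n<\tau$, and $N(t)=t^{o(1)}$ on $[n,\tau]$.

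If $\tau=\infty$, then $p_1\to0$. The conditional Borel--Cantelli lemma gives $N_2\sim\sum p_2$ and $n_{LH}=O(1+\sum p_1p_2)=o(N_2)$. Hence $p_2\to1$ and $y\to A_{HH}>0$, a contradiction. So $\tau$ is finite.

\paragraph{Step 3: The length of the spell.}
Fix $\eta\in(0,-A_{HL})$ so small that $d=A_{HL}+\eta-A_{LL}$ satisfies $\kappa'<(A_{HH}-A_{LL})^2/d^2$. Let $t_1\in(n,\tau]$ be the first time after $n$ with $y\ge A_{HL}+\eta$. At that time $n_{HH}$ and $n_{HL}$ are both of order $t_1$. As long as $N=t^{o(1)}$ and $t\le t_1^{2\kappa}$, we therefore have $x_2=B_{HH}-o(1)$ and $z_2\ge c\sqrt{t_1}$, and Firm 2 charges only $H$. In particular $\tau\le Ct_1$.

By \eqref{eq:w1} and Lemma~\ref{lem:facts}(e), $N$ grows by a factor $1+o(1)$ on $[t_1,\tau]$, so $x$ changes by $o(1)$. At $t_1$ we have $D(t_1)\le d+o(1)$, and \eqref{eq:success} gives $N(t_1)D(t_1)^2\ge(2-o(1))\log\tau$. For $t\ge\tau$, as long as both firms keep charging $H$, we have $y(t)\ge-o(1)$ and
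\[
\frac{-z(t)}{\sqrt{2\log\tau}}\ge(1-o(1))\Big(1+\frac{y(t)-A_{HL}-\eta-o(1)}{D(t_1)}\Big)\ge(1-o(1))\frac{y(t)-A_{LL}}{d}.
\]
The right side exceeds $1+c$. By Lemma~\ref{lem:facts}(b), Firm 1 does not charge $L$ before time $\tau\log\tau$. From then on $y=A_{HH}-o(1)$, and the same bound excludes $L$ until time $\tau^{\kappa'}$. \qed

\section{Proof of Lemma~\ref{lem:escape}}

\subsection{Lower bounds on the means determine the distribution}

Let $e$ be the vector of the four prices' noise sums, divided by $\sqrt n$. If all counts are of order $n$, then with $\Xi=n_{LH}n_{HL}-n_{LL}n_{HH}$,
\begin{equation}\label{eq:det}
\frac{x_1}{a_1}-\frac{y_1}{b_1}=\frac{\Xi}{N_1M_1}+O\Big(\frac{1+|e|}{\sqrt n}\Big),\qquad
\frac{x_2}{a_2}-\frac{y_2}{b_2}=-\frac{\Xi}{N_2M_2}+O\Big(\frac{1+|e|}{\sqrt n}\Big).
\end{equation}
Indeed, up to noise each left side is a difference of two conditional frequencies.

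\begin{lemma}\label{lem:pin}
Let $\epsilon_n=(\log n)^{-\beta}$ or $\epsilon_n=n^{-1/2}\log n$. Almost surely, if all counts are of order $n$ and $y_1,y_2\ge-O(\epsilon_n)$, then
\[
\mathrm{dist}_n:=|\mu_n-\mu^*|+\textstyle\sum_i(|x_i|+|y_i|)=O(\epsilon_n).
\]
\end{lemma}

\begin{proof}
Suppose both sheltered prices, $(H,L)$, are charged in round $n+1$. By Lemma~\ref{lem:facts}(b), $x_i\le y_i+O(\epsilon_n)$. So each left side in \eqref{eq:det} is at most $-(1/b_i-1/a_i)y_i+O(\epsilon_n)\le O(\epsilon_n)$. This forces $\Xi=O(\epsilon_nn^2)$, and then $x_i,y_i=O(\epsilon_n)$. All conditional frequencies are thus within $O(\epsilon_n)$ of equilibrium, which proves the bound at such times. There are infinitely many of them, since otherwise $y_2\to B_{LL}<0$. Between consecutive ones $n<n'$, the count $n_{HL}$ grows by one, so $n'-n=O(\epsilon_nn)$. The bound therefore holds at all large times.
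\end{proof}

Let $\mathcal A=\{\mu_n\to\mu^*\}$. By Lemmas~\ref{lem:trap}(ii) and~\ref{lem:pin}, on $\mathcal A$ we have, for every $\beta$ and all large $t$,
\begin{equation}\label{eq:near}
\mathrm{dist}_t\le(\log t)^{-\beta}.
\end{equation}
In the rest of this appendix $\mathrm{dist}_t$ is small, so $\sigma\asymp t^{-1/2}$. For each firm put
\[
\pi=\frac N{N+M},\qquad g(p,\pi)=ap(1-\pi)-b(1-p)\pi,\qquad U=z-\Phi^{-1}\Big(\frac{\theta\pi}{\theta\pi+1-\pi}\Big).
\]
The barrier $r=1$ is $U=0$, and on it $p\le\pi-c$. The function $g$ has the sign of $U$, and $|g|\asymp\min(|U|,1)$. Using $1/N=\sigma^2(1-\pi)$ and $1/M=\sigma^2\pi$, we get
\begin{equation}\label{eq:fast}
\E_t\Delta z=\sigma\,[\,gs+(\pi-p)y\,]+O\Big(\frac{1+|z|}t\Big),\qquad \E_t(\Delta z)^2\asymp\frac1t,\qquad |\Delta z|\le\frac{C\log t}{\sqrt t}.
\end{equation}
The same estimates hold for $\Delta U$.

\subsection{A firm that nears the barrier may cross it}

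\begin{lemma}\label{lem:launch}
Almost surely on $\mathcal A$, for $i=1,2$, only finitely many $n$ have both $U_i\le n^{-1/4}$ and $y_i\le n^{-1/4}$.
\end{lemma}

\begin{proof}
Fix a large $\beta$. By the escape principle, it suffices to show that from a large such time $n$, inequality \eqref{eq:near} fails by time $3n$ with conditional probability at least $c$. All estimates below are made up to its first failure.

Put $\eta=n^{-1/4}$ and call $\sqrt n$ rounds a \emph{unit}. We discard an event of probability $o(1)$, using Bernstein's inequality for martingales. Outside it, the martingale parts of $U_1,U_2$ vary by at most $\eta\log n$ within each unit of $[n,3n]$, and those of $y_i,\pi_1,\pi_2$ vary by at most $n^{-1/2}\log n$ on all of $[n,3n]$.

\emph{The rival's motion.} Fix $\delta_0>0$ such that $U_j\le\delta_0$ implies $p_j\le p_j^*-c$, for $j=1,2$. Define a countdown by $\omega=-\log U_2^+$ if $i=1$ and $\omega=U_1$ if $i=2$. There is an integer $\omega_0$ such that $\omega\ge\omega_0$ implies $s_i\le-c$. Let $J=\lfloor\frac\beta3\log\log n\rfloor$, and let $t_k$ be the first time from $n$ on with $\omega\le k$. Before $t_J$ the rival's probability differs from equilibrium by at least $c$, always in the same direction. So \eqref{eq:near} forces $t_J\le2n$.

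Suppose $U_i\le\delta_0$. If $i=1$, then $s_2\ge c$, and by \eqref{eq:fast} $U_2$ increases at a rate of order $\min(U_2,1)$ per unit whenever $U_2\ge(\log n)^{-\beta/2}$. If $i=2$, then $s_1\le-c$, and $U_1$ decreases at a rate of order $\min(U_1,1)$ in the corresponding range. Hence, as long as $U_i\le\delta_0$, the following hold with constants independent of $\beta$.
\begin{itemize}
\item For $\omega_0<k\le J$, the interval $[t_k,t_{k-1}]$ lasts at most $C$ units. It lasts at least $c$ units unless $t_k=n$.
\item From the time $t'=t_{\omega_0}+\lceil C\sqrt n\rceil$ on, $s_i\ge c$.
\end{itemize}

\emph{Contraction.} Until $t_{\omega_0}$ we have $s_i\le-c$, so $y_i$ has negative drift and stays below $2\eta$. It moves by $O(\log n/n)$ per round, so it stays below $3\eta$ for a further $3\log^2n$ units. Before $t_{\omega_0}$, the drift of $U_i$ per unit is at most $-cU_i+C\eta$ when $0\le U_i\le\delta_0$. Subtracting the martingale part gives, for $n\le t\le\tilde t\le t_{\omega_0}$,
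\[
U_i^+(\tilde t)\le e^{-c(\tilde t-t)/\sqrt n}\,U_i^+(t)+C\big(\eta+\mathrm{osc}[t,\tilde t]\big),
\]
where $\mathrm{osc}$ is the oscillation of the martingale part. Applied unit by unit, this gives $U_i^+\le C\eta\log n$, so the condition $U_i\le\delta_0$ is maintained. Applied to the intervals $[t_k,t_{k-1}]$, it gives a constant $\varrho<1$ with
\[
U_i^+(t_{\omega_0})\le C\varrho^J\eta\log n+C\sum_{k=\omega_0+1}^J\varrho^k\big(\eta+\mathrm{osc}[t_k,t_k+C\sqrt n]\big).
\]
If $t_k=n$, we use $U_i^+(n)\le\eta$ in place of the contraction. Choose $\beta$ so large that $\varrho^J\log n\le1$. By Doob's inequality each oscillation has expectation at most $C\eta$. On $[t_{\omega_0},t']$ the drift per unit is at most $CU_i+C\eta$ for $0\le U_i\le\delta_0$, so Gronwall's inequality costs only a constant factor and one more oscillation. By Markov's inequality there is $K$ such that $U_i(t')\le K\eta$ outside an event of probability $1/2$.

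\emph{Crossing.} For $2\log^2n$ units after $t'$, while $|U_i|\le\delta_0$, the drift of $U_i$ per unit is at most $CU_i^+-cU_i^-+C\eta$. Its expected squared increments per unit are of order $\eta^2$. Fix a large $K'$. While $-K'\eta<U_i<2K\eta$, the bounded process $e^{-\lambda U_i/\eta}$ has drift at least $c$ per unit if $\lambda$ is large, because the second-order term dominates. So with probability bounded below, $U_i$ reaches $(-\infty,-K'\eta]$ within $\log n$ units.

While $-\delta_0<U_i<-K'\eta/4$, the drift of $1/|U_i|$ per unit is at most $-c/|U_i|+C\eta^2/|U_i|^3\le-c/(2|U_i|)$. So with probability at least $3/4-o(1)$, $U_i$ reaches $(-\infty,-\delta_0]$ within another $\log^2n$ units. Below $-\delta_0/2$, inequality \eqref{eq:near} and $s_i\ge c$ make the drift at most $-c$ per unit. Hence $U_i\le-c\sqrt n$ by time $3n$. This means $y_i-x_i\ge c$, which violates \eqref{eq:near}.
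\end{proof}

\subsection{The means return to the scale $n^{-1/2}$}

Write $\Dr X=n\E_n\Delta X$ and $\Va X=n\E_n(\Delta X)^2$. For each firm use Lemma~\ref{lem:adj} with the exposed price first and $k=1/\theta$. Then $\rho=r$ and $R\asymp1+1/U$. Put
\[
\Lambda=QY,\qquad Q=n^{-1/2}(M/N^\theta)^{1/(1-\theta)}\asymp\sqrt n,
\]
and set $\Lambda=+\infty$ if $U\le0$. Suppose $U>n^{-1/4}$. We have $n\nu\asymp1-p$, and $R$ is bounded unless $U$ is small. Hence Lemma~\ref{lem:adj} gives
\[
cR^2-C\le Q\,\Dr Y+(1-\theta)\,n\nu R\,Qy\le CR^2 .
\]
Direct calculation gives $\Dr Q/Q=n\nu(1-\theta^2r)/(1-\theta)-\frac12+O(1/n)$, and the cross term $n\E_n[\Delta Q\,\Delta Y]$ is $o(1)$. Now use $Qy\le\Lambda\le Qy+C\log R$ and the identity
\[
(1-\theta)\frac r{r-1}-\frac{1-\theta^2r}{1-\theta}=\frac{(1-\theta r)^2}{(1-\theta)(r-1)}\ge0 .
\]
Since $n\nu r\le C$, we obtain a quantity $\chi\in[\frac12,CR]$ with
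\begin{equation}\label{eq:Lam}
\Dr\Lambda\ge cR^2-C-\chi\Lambda,\qquad |\Dr\Lambda|\le CR(R+|\Lambda|),\qquad \Va\Lambda\le CR^2,\qquad |\Delta\Lambda|=o(1).
\end{equation}

Let $W=e^{-\gamma\Lambda}$ with $\gamma>0$ small. Then $\Dr W\le\gamma W(C+\chi\Lambda-cR^2/2)$. For $\Lambda\le0$ use $\chi\ge\frac12$, and for $\Lambda>0$ use $\chi\Lambda\le cR^2/2+C\Lambda^2$. In both cases $\Dr W\le C-W$. This also holds when $y>n^{-1/4}$, since $W$ is then at most $\exp(-cn^{1/4})$ before and after the step. Further, $\Dr|e|^2\le2-|e|^2/2$. By Lemma~\ref{lem:launch}, on $\mathcal A$ the function $\Psi=W_1+W_2+|e|^2$ eventually satisfies
\[
\Dr\Psi\le C_0-\Psi/2
\]
for a constant $C_0$. Start at a large fixed time and stop when this inequality fails. There are two consequences on $\mathcal A$.

First, $\Psi\le4C_0$ infinitely often. Above that level the nonnegative process $\Psi$ has drift at most $-C_0/n$, and $\sum1/n=\infty$.

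Second, $\Psi/\log^2n$ is a nonnegative supermartingale up to summable errors, and so is bounded. Hence $\Lambda_i\ge-O(\log\log n)$. When $y_i\le n^{-1/4}$ we have $\Gamma_i\le C\log n$, so $y_i\ge-O(n^{-1/2}\log n)$. By Lemmas~\ref{lem:pin} and~\ref{lem:launch}, the state eventually remains in
\[
\mathcal R=\{\mathrm{dist}_n\le n^{-1/2}\log^2n,\ \ U_1,U_2>n^{-1/4}\}.
\]
By the escape principle, Lemma~\ref{lem:escape} will follow if, from any large time in $\mathcal R$ with $\Psi\le4C_0$, the state leaves $\mathcal R$ with probability at least $c$.

\subsection{The energy grows}

On $\mathcal R$ define
\[
h_i(z,\pi)=\sqrt{\pi(1-\pi)}\int_{\Phi^{-1}(p_i^*)}^{z}\frac{\Phi(v)-p_i^*}{g_i(\Phi(v),\pi)}\,dv,\qquad \En=h_1(z_1,\pi_1)+h_2(z_2,\pi_2).
\]
Put $G=(1+\Lambda_1^2+\Lambda_2^2)^{1/2}$ and, from now on, $R=R_1+R_2$. On $\mathcal R$, both $\En$ and $G$ are $O(\log^2n)$. The function $g_i$ is affine in $p$, equals $a_ip_i(1-\pi_i)/R_i$, and is at least $c$ at $p_i^*$. With primes for $z$-derivatives, it follows that $h_i\ge0$ and
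\[
|h_i'|\asymp|p_i-p_i^*|R_i,\quad h_i''\asymp\Phi'(z_i)R_i^2,\quad |\partial_\pi h_i|\le C|h_i'|(1+|z_i|),\quad 1+h_i\asymp1+z_i^++\log R_i .
\]
In particular $|h_1'|+|h_2'|\asymp\min(\sqrt\En,1)R$. Since $1-p_i\le e^{-(z_i^+)^2/2}$, there is also $\gamma_0>0$ with
\begin{equation}\label{eq:pole}
(1-p_1)(1-p_2)\,e^{\gamma_0\En}\le CR^2 .
\end{equation}

Expand $\Delta\En$ using \eqref{eq:fast}; this is valid because $|\Delta z_i|=o(1/R_i)$. The leading terms cancel:
\[
\sum_ih_i'\sigma_ig_is_i=\frac{(p_1-p_1^*)s_1+(p_2-p_2^*)s_2}{\sqrt{n+2}}=0 .
\]
Since $1+|z_i|+\sqrt n|y_i|\le C(G+\En)$, what remains satisfies
\begin{equation}\label{eq:En}
\Dr\En\ge c\sum_i\Phi'(z_i)R_i^2-C\big(\min(\sqrt\En,1)R+o(1)\big)(G+\En),
\end{equation}
and $|\Dr\En|\le CR(R+G+\En)$. Here $\sum_i\Phi'(z_i)R_i^2\ge cR^2-C$. Because the firms' noises are independent,
\begin{equation}\label{eq:Envar}
\big(c\min(\sqrt\En,1)-o(1)\big)R\le\sqrt{\Va\En}\le CR .
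\end{equation}
By \eqref{eq:Lam}, $|\Dr G|\le CR(R+G)$ and $\Va G\le CR^2$.

For constants $\epsilon$, $C_1$, $E_0$, chosen in this order, define
\[
F=\En-\epsilon G-C_1\varphi(\En)\big(\mu_n(HL)-\mu^*(HL)\big).
\]
Here $\varphi$ is smooth, $0\le\varphi(v)\le v^2$, $\varphi=0$ on $[0,E_0]$, and $\varphi(v)=v^2$ for $v\ge E_0+1$. On $\mathcal R$ the last term of $F$ is $o(1)$. It changes $\sqrt{\Va F}$ by $o(R)$, and it contributes to $\Dr F$ the amount
\[
C_1\varphi(\En)\big[\mu_n(HL)-(1-p_1)(1-p_2)\big]+o(R^2).
\]
Consider the region $\mathcal R'=\mathcal R\cap\{F\ge-\sqrt\epsilon\}$, on which $\epsilon G\le\En+2\sqrt\epsilon$. For small $\epsilon$, \eqref{eq:En} gives $\Dr(\En-\epsilon G)\ge cR^2-C_2(1+\En)^2$ on $\mathcal R'$, with $C_2=C_2(\epsilon)$. Also $\Va F\le CR^2$ and $|\Delta F|=o(1)$. By \eqref{eq:Envar} there is $K$, independent of $\epsilon$, such that $\Va F\ge c\epsilon^2R^2$ whenever $\sqrt\En\ge K\epsilon$. We distinguish three zones of $\mathcal R'$.

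\emph{Low energy, $\sqrt\En\le K\epsilon$.} Here $R$ is bounded and $G\le C/\sqrt\epsilon$. So \eqref{eq:En} gives $\Dr F\ge c-C\sqrt\epsilon\ge c'R^2$ for small $\epsilon$.

\emph{High energy, $\En\ge E_0+1$.} Take $C_1=8C_2/\mu^*(HL)$. Then $\Dr F\ge cR^2-C_1\En^2(1-p_1)(1-p_2)$. By \eqref{eq:pole}, this is at least $cR^2/2$ for large $E_0$.

\emph{Intermediate energy.} Here $F\le E_0+2$, $\Dr F\ge-C$ and $\Va F\ge cR^2$, with constants that depend on $\epsilon,C_1,E_0$.

Choose a bounded, strictly increasing $C^2$ function $f$ with $f''=\lambda f'$ on $(-\infty,E_0+3]$, with $f''=-\gamma_1f'$ on $[E_0+4,\infty)$, and with $-\gamma_1f'\le f''\le\lambda f'$ in between. Take $\lambda$ large and $\gamma_1\in(0,\gamma_0)$ small. In all three zones, Taylor's formula and \eqref{eq:pole} give
\[
\Dr f(F)\ge cf'(F)R^2\ge c\,e^{-\gamma_0\En}R^2\ge c\,(1-p_1)(1-p_2).
\]

Now start at a large time in $\mathcal R$ with $\Psi\le4C_0$. Then $\Lambda_i\ge-C$ and $|e|\le C$. Eliminate $\Xi$ from \eqref{eq:det} and substitute $x_i=y_i+\sigma_iz_i$. This bounds a combination of $\sqrt n\,y_1$ and $\sqrt n\,y_2$, with positive weights of order one, from above by $C(1+z_1^++z_2^+)$. Hence $G\le C(1+\En)$, with $C$ independent of $\epsilon$. For small $\epsilon$ we therefore start with $F\ge-\sqrt\epsilon/2$.

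Let $T$ be the exit time from $\mathcal R'$. Up to $T$, $f(F)$ is a bounded submartingale, so $\sum_{t<T}(1-p_1)(1-p_2)/t<\infty$ almost surely. If $T=\infty$, this forces $\mu_n(HL)\to0$, which is impossible in $\mathcal R$. So $T<\infty$, and optional stopping gives
\[
\PR\big(F(T)<-\sqrt\epsilon\big)\le\frac{\sup f-f(-\sqrt\epsilon/2)}{\sup f-f(-\sqrt\epsilon)}<1 .
\]
With the remaining probability the state leaves $\mathcal R$. Hence $\PR(\mathcal A)=0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a sample path outside the null sets of the lemmas.

\paragraph{Step 1: $\delta_{HH}$ is a limit point.}
Suppose it is not. First suppose that $N_1(n)<\ell_n$ for infinitely many $n$, and put $n'=\lfloor\sqrt n\rfloor$. By Lemma~\ref{lem:restore}, only finitely many of the times $n'$ are sparse. Since $\ell_{n'}^2/\ell_n\to\infty$, the others have $N_2(n')>\ell_{n'}^2\gg N_1(n)$. So $x_2=B_{HH}-o(1)$ on $[n',n]$. By Lemma~\ref{lem:facts}(b), Firm 2 charges $L$ only $O(\log n)$ times there. Thus $\mu_n\to\delta_{HH}$ along these $n$, a contradiction.

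So all large times are dense for Firm 1. Lemma~\ref{lem:trap}(ii) gives $y_1\ge-o(1)$, and hence $N_2\ge n_{HH}\ge cM_1\ge cn$. Fix a small $\eta>0$.

If $N_1/n\to0$ along a subsequence, then $x_2\to B_{HH}$ on $[\eta n,n]$, where Firm 2 then charges $L$ only $O(\log n)$ times. As $\eta$ is arbitrary, $\mu_n\to\delta_{HH}$ along the subsequence. So $N_1$ is of order $n$.

If $M_2/n\to0$ along a subsequence, then $x_1\to A_{LH}$ on $[\eta n,n]$, where Firm 1 then never charges $H$. This contradicts $M_1\ge cn$.

All counts are therefore of order $n$. Lemmas~\ref{lem:trap}(ii) and~\ref{lem:pin} give $\mu_n\to\mu^*$, contradicting Lemma~\ref{lem:escape}.

\paragraph{Step 2: From collusion to a sparse time.}
Let $n_k\to\infty$ with $\mu_{n_k}\to\delta_{HH}$. We show that, along a subsequence, there are sparse times $n_k'>n_k$ such that $\{\mu_t:n_k\le t\le n_k'\}$ converges in Hausdorff distance to the closure of arcs 1--3.

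Fix $\eta_0>0$ so small that $\mu_t(HH)\ge1-2\eta_0$ implies $x_2\ge B_{HL}+c$ at large times. The inequality $\mu_t(HH)>1-\eta_0$ cannot hold forever. If it did, then $p_2\to1$, so $n_{LL}=o(N_1)$ by the conditional Borel--Cantelli lemma. Then $x_1\to A_{LH}$ and $p_1\to1$, a contradiction. Let $T_k$ be the first time after $n_k$ at which the inequality fails. On $[n_k,T_k]$, Lemma~\ref{lem:facts}(b) gives $M_2(t)\le M_2(n_k)+O(\log t)=o(t)$. So on this interval $\mu_t$ traces an initial part of arc 1, up to $o(1)$.

Along a subsequence, the functions $u\mapsto n_{ij}(\lfloor uT_k\rfloor)/T_k$ converge locally uniformly to nondecreasing Lipschitz functions $m_{ij}(u)$ with sum $u$. Where a limiting count is positive, the corresponding mean converges to the average of matrix entries given by $m$. Denote these limits by $\bar x_i,\bar y_i$. Lemma~\ref{lem:facts}(b) and (c) give two rules.
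\begin{enumerate}
\item[(G1)] Where both limiting counts of a firm are positive and its limiting means differ, the count with the lower mean is locally constant.
\item[(G2)] $\bar x_2\ge B_{LL}$.
\end{enumerate}
On $[0,1]$ we have $m_{LL}=m_{HL}=0$, and $m_{HH}(1)=1-\eta_0$. Once $m_{LH}>0$, we have $\bar x_1=A_{LH}>A_{HH}$, so (G1) freezes $m_{HH}$ at $1-\eta_0$. Firm 1 then charges only $L$ in the limit, until $\bar x_1$ falls to $A_{HH}$.

During this period $\bar y_2=B_{LL}$ whenever it is defined. By (G1), $m_{LL}$ stays zero while $\bar x_2>B_{LL}$, that is, while $m_{LH}<\alpha m_{HH}$. By (G2), $m_{LH}$ cannot exceed $\alpha m_{HH}$. So $m_{LH}$ grows to this value, and then $m_{LL}$ grows until $\bar x_1=A_{HH}$. These are arcs 1 and 2.

On the second half of arc 2, both counts of Firm 2 are of order $T_k$, and $N_2$ grows by $o(T_k)$. By Lemma~\ref{lem:facts}(e), some time $t_k$ there has $p_2=o(1)$, and hence $r_2\le1$. At that time $x_2=B_{LL}+o(1)$, and $B_{LL}<0$. Let $n_k'$ be the next time that is not dense for Firm 2. Apply Lemma~\ref{lem:trap}(i) with the constant $\min(1,|B_{LL}|/2)$. Since $x_2\ge B_{LL}-o(1)$ at dense times by Lemma~\ref{lem:facts}(c), we obtain
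\[
N_2(t)=(1+o(1))\,N_2(t_k)\qquad\text{for }t_k\le t\le n_k' .
\]
It follows that $n_k'$ is finite, that $\ell_{n_k'}\ge cT_k$, and that $N_2(n_k')<\ell_{n_k'}$. Thus $n_k'/T_k\to\infty$, and $n_k'$ is sparse by Lemma~\ref{lem:facts}(d).

In the limit, Firm 2 charges only $L$ after arc 2. Firm 1's limiting means both start at $A_{HH}$, and each strictly decreases as its count grows. By (G1) they remain equal. Setting both equal to a common value and solving for $m_{LL}$ and $m_{HL}$ gives arc 3, which tends to $\delta_{HL}$ as $u\to\infty$. Finally, $N_1+N_2\le CT_k$ up to time $n_k'$. So $\mu_t$ is within $C/u$ of $\delta_{HL}$ on $[uT_k,n_k']$. This proves the claim.

\paragraph{Step 3: Closing the cycle.}
Fix $\epsilon>0$ and a rational $\kappa'\in(1,\kappa)$. Step 2 applies to every sequence $n_k$. Hence there is $\eta>0$ such that every large time with $|\mu_n-\delta_{HH}|\le\eta$ is followed by a sparse time $n'$, and the path in between is within Hausdorff distance $\epsilon$ of arcs 1--3.

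By Lemma~\ref{lem:restore}, $n'$ is followed by a collusive spell $(\tau,\tau^{\kappa'}]$. On $[n',\tau^{\kappa'}]$ we have $N_1=o(t)$. The path therefore stays within $o(1)$ of arc 4 and moves in small steps from near $\delta_{HL}$ to near $\delta_{HH}$. For large $n$ it ends within $\eta$ of $\delta_{HH}$, so the argument repeats indefinitely. Step 1 provides the first such time. Since $\epsilon$ and $\kappa'$ are arbitrary, both parts of the theorem follow. \qed

\section{Proof of Corollary~\ref{cor:iff}}

Sufficiency is Theorem~\ref{thm:main}. Conversely, suppose there is a pure equilibrium. It is strict and differs from $(H,H)$. Choose $\epsilon>0$ so that a unilateral deviation loses at least $7\epsilon$. Call a price's payoff against the rival's equilibrium price its \emph{target}.

For any $K$, with positive probability the process reaches a state in which all counts are at least $K$ and all means are within $\epsilon$ of their targets. Stop when some mean is more than $3\epsilon$ from its target. Before then, each firm deviates with probability at most $e^{-cK}$. For large $K$, the expected profit of each price is therefore within $\epsilon$ of its target. The martingale part of a price's subsequent profit sum, indexed by its own plays, has increments of bounded variance. By Kolmogorov's inequality on dyadic blocks, its absolute value stays below $\epsilon$ times the count forever, with probability $1-O(1/(\epsilon^2K))$.

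With positive probability, then, the stop never occurs. All counts diverge, by the proof of Lemma~\ref{lem:facts}(a), which does not use Assumption~\ref{asp}. So the deviation probabilities tend to zero and $\mu_n(HH)\to0$. \qed

\end{document}
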